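# Approximating Permutation *F* Tests with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of computing permutation $p$-values of the one-way $F$ statistic to a prescribed relative error $\varepsilon$, however small the $p$-value is. For $n$ integer observations in $[0,M]$ and a design with $k$ distinct group sizes, a randomized algorithm approximates every upper tail probability in time $\exp\big(O(k\log^2 n+\log^{27}(n/\varepsilon)\log M)\big)$. The number of groups does not appear in this bound. When $M$ and $1/\varepsilon$ are polynomial in $n$, the cost is quasi-polynomial for every balanced design and $\exp(O(\sqrt n\log^2 n))$ for every design. Under the randomized exponential time hypothesis, neither the power of $k$ nor the square root can be lowered. The main step shows that a few local moments of a set of observations control the probability that this set forms the lower half of the groups, conditionally on any upper tail event.

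## 1 Introduction

Permutation tests are valid at every sample size, and the analysis of variance is one of their oldest applications [13, 16]. Their $p$-values, however, are sums over $n!$ rearrangements. When many hypotheses are tested, the $p$-values that matter are very small, so an approximation needs a small *relative* error.

Random resampling needs about $1/p$ draws to estimate a $p$-value $p$. A classical alternative is to fit a curve to a few exact moments. Zhou, Park and Fu [17] automated the calculation of such moments for weighted $v$-statistics, and the $F$ statistic with $g$ groups is their motivating example. A few moments give no relative guarantee in the tail. Exact methods in the style of [12] keep track of all group sums, at a cost of $(nM)^{O(g)}$ for integer data of range $M$. Approximation schemes with guarantees are known for knapsack counting [5, 14] and for the two-sample log-rank test [15]. Recent work on very small permutation $p$-values also concentrates on two samples [6, 9]. To our knowledge, no subexponential scheme was known when the number of groups is proportional to $n$.

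In this paper, we show that the cost is governed by the number of distinct group *sizes*. For integer data of polynomial range, a balanced design can be handled in quasi-polynomial time, whatever the number and the size of its groups. This includes the Kruskal–Wallis test. Arbitrary designs can be handled in time $\exp(n^{1/2+o(1)})$, and the exponent $1/2$ is optimal under the randomized exponential time hypothesis.

Compared with [17], the object computed here is the tail probability itself. Symmetry and moments are still the tools, but the moments are those of the data in short intervals. Several ingredients come from elsewhere. Local moment matching is used in [3, 8], the Steinitz lemma is used algorithmically in [4], and the recursion is a form of divide-and-conquer importance sampling [11]. Repairing a near-solution by a single change is the idea behind [5]. The lower bound uses Behrend's convexity argument [1] and a grid embedding in the spirit of [2].

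## 2 Basic idea

Let $P$ be a partition of $[n]=\{1,\dots,n\}$ into groups of prescribed sizes, where $n\ge2$. The modified $F$ statistic is

$$T_x(P)=\sum_{G\in P}\frac1{|G|}\Big(\sum_{i\in G}x_i\Big)^2 .$$

It is a second order weighted $v$-statistic, and it orders the partitions as the usual $F$ ratio does. Write $p(t)=\Pr(T_x(P)\ge t)$ for a uniformly random $P$. The $p$-value is $p(t)$ at the observed value of the statistic.

**Theorem 1.** Let $x_1,\dots,x_n$ be integers in $[0,M]$, with $M\ge2$. Suppose that the group sizes take $k$ distinct values, and let $0<\varepsilon<1$. There is a randomized algorithm with running time

$$\exp\big(O(k\log^2n+\log^{27}(n/\varepsilon)\log M)\big)$$

whose output $\hat p$ satisfies $|\hat p(t)-p(t)|\le\varepsilon p(t)$ for all $t$, with probability at least $3/4$.

A balanced design has $k=1$, and every design has $k\le\sqrt{2n}$.

The algorithm orders the groups by their medians, guesses the set $U$ of observations in the lower half of the groups, and recurses on $U$ and its complement. There are exponentially many candidates for $U$, and their contributions differ enormously. We sort them into quasi-polynomially many classes according to local moments. We then prove that sampling uniformly within classes never makes an important candidate too rare.

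The reason is an exchange argument. Where $U$ and its complement interleave, some group has members on both sides of a short interval of data values. One transposition involving that group raises $T_x$ by much more than a few changes inside the interval can lower it. This margin lets us replace the tail indicator by a function that is locally close to a polynomial of low degree. After summation over partitions the polynomial can be taken symmetric, so it depends only on a few power sums.

**Terminology.** In Section 3 and its proofs the data are sorted, so that $x_1\le\dots\le x_n$. The *median* $\operatorname{med}G$ is the $\lceil|G|/2\rceil$-th smallest index in $G$. A *swap* is a transposition or the identity. We fix

$$\ell=\lceil\log_2n\rceil,\qquad \varepsilon_1=\frac{\varepsilon}{8n},\qquad \eta=\frac{\varepsilon_1}{30n^2},\qquad\gamma=\eta^\ell .$$

The number of moments, $r$, is the least even integer with $r\ge100$ and $2^r\ge8n^{23}\gamma^{-2}$. Thus $r=O(\log^2(n/\varepsilon))$.

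## 3 Permutation

The order of the medians is enforced by penalties, so that a transposition never leads outside the current problem. For a threshold $s\in[n]$, define two factors:

- $\omega_s^-(G)=1$ if $\operatorname{med}G=s$, or if $\operatorname{med}G<s$ and $s\notin G$. Otherwise $\omega_s^-(G)=\eta$.
- $\omega_s^+(G)=1$ if $\operatorname{med}G>s$. Otherwise $\omega_s^+(G)=\eta$.

**Definition 1.** A *subproblem* $(V,\mathbf m,\omega)$ consists of a set $V\subseteq[n]$, a sub-multiset $\mathbf m$ of the group sizes with total $|V|$, and a product $\omega$ of at most $\ell$ factors $\omega_s^\pm$. Its tail function is

$$Z(t)=\sum_P\omega(P)\,1[T_x(P)\ge t],\qquad \omega(P)=\prod_{G\in P}\omega(G),$$

where $P$ ranges over the partitions of $V$ with sizes $\mathbf m$.

Note that $\gamma\le\omega(G)\le1$. The original problem has $\omega=1$.

**Definition 2.** Suppose that $\mathbf m$ has $g\ge2$ entries. A *split* is a triple $(s,U,\mathbf m')$ with $s\in U\subset V$, where $\mathbf m'\subset\mathbf m$ has $\lfloor g/2\rfloor$ entries and total $|U|$. Its children are

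$$(U,\mathbf m',\omega\omega_s^-)\quad\text{and}\quad(V\setminus U,\mathbf m\setminus\mathbf m',\omega\omega_s^+).$$

Let $Z_{s,U,\mathbf m'}(t)$ be the total weight of the pairs of partitions of the two children whose statistics add up to at least $t$. Write it as $Z^0_{s,U,\mathbf m'}(t)+Z^1_{s,U,\mathbf m'}(t)$, where $Z^0$ collects the pairs that incur no new penalty.

**Proposition 1.** Summed over all splits, $\sum Z^0_{s,U,\mathbf m'}(t)=Z(t)$ and $\sum Z^1_{s,U,\mathbf m'}(t)\le\varepsilon_1Z(t)/10$.

Next we attach intervals of data to a pair $(s,U)$. Call $i\in V$ a *stray* if $i>s$ and $i\in U$, or if $i<s$ and $i\notin U$.

**Definition 3.** The *marks* of $(s,U)$ are $1$, $n$, $s$, the thresholds occurring in $\omega$, and the 1st, 2nd, 4th, 8th, … farthest strays on each side of $s$. They divide $V$ into *cells* as follows. Each mark in $V$ is a cell by itself. For consecutive marks $a<b$, cut the integers in $[x_a,x_b]$ into intervals, each with diameter at most $r^{-11}$ times its distance from $\{x_a,x_b\}$. The indices of $V$ strictly between $a$ and $b$ whose values lie in one such interval form a cell.

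We cut greedily from both ends, using the distance ranges $[d,d+\lfloor d/r^{11}\rfloor]$ until the midpoint is reached. There are at most $3\ell+5$ marks, so the number of cells is at most some $c=O(r^{11}\log n\log M)$.

**Definition 4.** Rescale the values in a cell $I$ affinely to numbers $\bar x_i$ with minimum $0$ and maximum $1$. If all values are equal, put $\bar x_i=0$. The *signature* of $W\subseteq I$ is

$$\Big(|W|,\ \sum_{i\in W}\lfloor n\bar x_i\rfloor,\ \dots,\ \sum_{i\in W}\lfloor n\bar x_i^{\,r}\rfloor\Big).$$

The *descriptor* of $(s,U)$ consists of $s$, the marks, and the signatures of all the sets $U\cap I$. The *class* of a descriptor is the family of subsets of $V$ with these signatures.

Listing every formally possible descriptor gives a list of length $Q=n^{O(rc)}$. Dynamic programming over partial signatures counts a class, and samples from it uniformly, in time $c\,n^{O(r)}$ up to factors polynomial in $\log M$. The next inequality is the main step.

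**Proposition 2.** For every subproblem, every $t$, and every pair $(s,U)$ with class $\mathcal C$,

$$|\mathcal C|\sum_{\mathbf m'}Z^0_{s,U,\mathbf m'}(t)\le n^{4rc}\,Z(t).$$

Let $\Pi\le n^k$ be the product of the distinct group sizes. All values of the statistic lie in the set $\mathcal T$ of multiples of $1/\Pi$ in $[0,nM^2]$, so a tail function can be stored as a table on $\mathcal T$. Put

$$N=\lceil10\,Q\,n^{4rc}\varepsilon_1^{-2}\rceil,\qquad\delta=\frac1{20N(n+1)^k}.$$

**Table 1: Recursive estimation of the tail function**

| Step | Input: a subproblem with $g$ groups |
|---|---|
| 1 | If $g=1$, return the exact tail function. |
| 2 | Draw a descriptor uniformly from the list, and draw $U$ uniformly from its class $\mathcal C$. If the class is empty, if $s\notin U$, or if $(s,U)$ has a different descriptor, record zero. |
| 3 | Otherwise, for each $\mathbf m'$, estimate both children recursively and convolve the corresponding measures. Record $Q\lvert\mathcal C\rvert$ times the sum of the resulting tail functions. |
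| 4 | Average $N$ independent records. |
| 5 | Return the pointwise median of $O(\log(\lvert\mathcal T\rvert/\delta))$ independent averages. |

**Proposition 3.** With probability at least $1-\delta$, the output of Table 1 is within a factor $e^{3\varepsilon_1(g-1)}$ of $Z(t)$ for every $t$. Its running time satisfies the bound in Theorem 1.

Theorem 1 follows on dividing by the known total number of partitions.

## 4 Bootstrap

When observations are drawn with replacement, the groups are independent. The rounding technique of [14] then applies directly, and we record the consequence for comparison.

**Proposition 4.** For integer data in $[0,M]$ and every design, the bootstrap upper tail probabilities of $T$ can be approximated deterministically to relative error $\varepsilon$ in time polynomial in $n$, $M$ and $1/\varepsilon$.

The moment algorithms of [17] have comparable costs for the two resampling schemes. The next section shows that tail probabilities behave differently.

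## 5 Hardness results

The randomized exponential time hypothesis (rETH) asserts that, for some $a>0$, 3-SAT on $v$ variables has no bounded-error algorithm with running time $O(2^{av})$. By the sparsification lemma [10], it excludes time $2^{o(S)}$, where $S$ is the number of variables plus the number of clauses.

**Theorem 2.** Assume rETH and let $0<\alpha<1/2$. No randomized algorithm approximates the permutation $p$-value of $T$ to relative error $1/4$, for all designs, in time $\exp(O(n^{1/2-\alpha}))$. This holds even for data in $\{1,\dots,n\}$. In particular, time $\exp(O(k^{1-\alpha}+\log^Cn))$ is impossible for every constant $C$.

**Table 2: Cost for polynomially bounded integer data and fixed $\varepsilon\le1/4$**

| Scheme | Design | Upper bound | Lower bound under rETH |
|---|---|---|---|
| Permutation | Balanced | $\exp(\log^{O(1)}n)$ | none proved |
| Permutation | Arbitrary | $\exp(O(\sqrt n\log^2n))$ | $\exp(n^{1/2-\alpha})$ for every $\alpha>0$ |
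| Bootstrap | Arbitrary | $n^{O(1)}$ | none proved |

## 6 Conclusion

For integer data of polynomial range, the whole permutation tail of the $F$ statistic can be approximated in quasi-polynomial time in every balanced design. For general designs, the worst-case cost is $\exp(n^{1/2\pm o(1)})$ under rETH. The powers of the logarithm have not been optimized and are too large for practical use. Two questions remain open: whether balanced designs admit a polynomial-time scheme, and whether the cost can be made polynomial in the number of digits of the data.

## Supplementary material: proofs

### A.1 Proof of Proposition 1

Fix a partition $P$ of $V$. A way of obtaining it from a split is a choice of $s$ and of $\lfloor g/2\rfloor$ lower groups, one of which contains $s$. Exactly one choice incurs no new penalty: $s$ is the $\lfloor g/2\rfloor$-th smallest median, and the lower groups are those with median at most $s$.

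Any other choice, with $e$ groups on the wrong side of $s$, has a penalty factor at most $\eta^{\max(1,e)}$. These factors add up to at most $n(\eta+(1+\eta)^n-1)\le3n^2\eta=\varepsilon_1/10$. ∎

### A.2 Holding power sums fixed

We use the Steinitz lemma in the form of [7]: *vectors of norm at most $1$ in an $r$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $r$.* If their sum only has norm at most $1$, subtracting the mean gives an order whose partial sums have norm at most $2r+1$.

The following lemma lets $r$ spare coordinates absorb such a discrepancy. Put $R=9r^3$.

**Lemma 1.** There are numbers $b_1=0,b_2,\dots,b_r$ with the following property. For all real $a_1,\dots,a_r$ with $|a_j|\le4r$, there exist $y_1,\dots,y_r\in[-R,R]$ with $\sum_iy_i^j=b_j+a_j$ for $1\le j\le r$.

*Proof.* Let $C$ be the Chebyshev polynomial of degree $r$, and let $b_jR^{-j}$ be the $j$-th power sum of its roots. Expand

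$$\exp\Big(-\sum_{j\le r}\frac{a_jz^j}{jR^j}\Big)=\sum_{i\ge0}e_iz^i .$$

Comparison with $(1-z/R)^{-4r}$ gives $|e_i|\le(4r/R)^i$. Let $\tilde C(\xi)$ be the polynomial part of $C(\xi)\sum_ie_i\xi^{-i}$. By Newton's identities, its roots have power sums $(b_j+a_j)R^{-j}$ for $j\le r$.

By Taylor's theorem and the Markov brothers' inequality, the polynomial part of $C(\xi)\xi^{-i}$ is bounded on $[-1,1]$ by $\max|C^{(i)}|\le r^{2i}$. Hence $|\tilde C-C|\le\sum_{i\ge1}(4/9)^i<1$ there. So $\tilde C$ alternates in sign at the $r+1$ extrema of $C$, and it has $r$ roots in $[-1,1]$. Multiply these roots by $R$. ∎

### A.3 A smooth substitute for the tail indicator

Fix a subproblem, a value $t$, and a cell $I$ whose values are not all equal. An increasing affine change of the data changes $T$ by an increasing affine map. We may therefore assume that $x_i=\bar x_i$ on $I$.

Call $y\in\mathbb R^V$ *admissible* if it agrees with $x$ outside $I$, has the same total as $x$, and takes values in $[-R,R]$ on $I$. A *bridge* of a partition is a pair $a,b$ in one group with $x_a\le-r^{11}$ and $x_b\ge r^{11}$.

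We define a function $\phi_y(P)$ with $0\le\phi_y(P)\le1[T_y(P)\ge t]$. If $I$ lies in a single group of $P$, let $\phi_y(P)$ be this indicator. It is then the same for all admissible $y$.

Otherwise, let $\mu_G$ be the mean of $y$ on $G$, and let $m_*$ be the least size of a group that meets $I$. Form a vector $\mathbf a$ whose entries are $r^8/m_*$ and one difference $\mu_G-\mu_{G'}$ for each pair of groups that meet $I$. It has at most $n^2\le2^r$ entries. Put $\rho=\|\mathbf a\|_\infty$. Set $\phi_y(P)=0$ if $T_y(P)\le t$. If $T_y(P)>t$, set

$$\mathbf v=\frac{r^9\,\mathbf a}{T_y(P)-t},\qquad\phi_y(P)=\exp\Big(-\sum_jv_j^{\,r}\Big).$$

Suppose that we add to $y$ a complex vector $z$ supported on $I$, with sum zero and $\|z\|_1\le2r^5$. Write $z_G$ for its sum over $G$. Then $T$ changes by $\sum_G(2z_G\mu_G+z_G^2/|G|)$. Since $\sum_Gz_G=0$ and $1/m_*\le r^{-8}\rho$, the changes satisfy

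$$|\Delta T|\le5r^5\rho,\qquad\|\Delta\mathbf a\|_\infty\le2r^{-3}\rho.\tag{1}$$

**Lemma 2.** Suppose that $P$ has a bridge, $y$ is admissible, and $T_y(P)\ge t$. Then there is a swap $\sigma$ such that $\phi_{y'}(\sigma P)\ge1/2$ for every admissible $y'$ with $\|y'-y\|_1\le r^5$.

*Proof.* If $I$ lies in one group, take the identity. Otherwise, let $G_0$ be the group containing the bridge. For each $i\in I$ in a group $G\ne G_0$, choose the end $b$ of the bridge for which $e=y_b-y_i$ satisfies $e(\mu_G-\mu_{G_0})\ge0$. Then $|e|\ge2r^{10}$, and exchanging $i$ with $b$ raises $T$ by

$$2|e|\,|\mu_G-\mu_{G_0}|+e^2\big(|G|^{-1}+|G_0|^{-1}\big).$$

Let $\sigma$ be the exchange with the largest gain, and call that gain $\tau$. Consider $G_0$ together with all groups that meet $I$. By maximality, their means differ by at most $\tau/(2r^{10})$, and their reciprocal sizes are at most $\tau/(4r^{20})$. The exchange $\sigma$ moves two of these means by a total of at most $\tau/(2r^{10})$.

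If $I$ lies in one group of $\sigma P$, then $\phi_{y'}(\sigma P)=1$. If not, $\sigma P$ has $\rho\le\tau r^{-10}$ and $T_y(\sigma P)-t\ge\tau\ge r^{10}\rho$. By (1), at $y'$ we have $T>t$ and $\|\mathbf v\|_\infty\le2/r$. Hence $\sum_jv_j^r\le(4/r)^r\le1/2$. ∎

**Lemma 3.** Let $D$ be a set of admissible vectors with $\ell_1$-diameter at most $r^5$. For every $P$, the function $y\mapsto\phi_y(P)$ is within $2^{-r}$ of a polynomial of degree at most $r$ on $D$.

*Proof.* This is clear if the function is constant, or is at most $2^{-r}$, on $D$. Otherwise choose $y^*\in D$ with $\phi_{y^*}(P)>2^{-r}$. At $y^*$ we have $S:=\sum_jv_j^r<r$. So $\|\mathbf v\|_\infty\le2$, which means that $T-t\ge r^9\rho/2$.

Perturb $y^*$ as in (1). The denominator $T-t$ changes by a relative amount of at most $10r^{-4}$. Each entry of $\mathbf v$ therefore changes by at most $3r^{-3}\|\mathbf v\|_\infty$, and so $\|\Delta\mathbf v\|_r\le6r^{-3}\|\mathbf v\|_r$. Because $r$ is even, $S=\|\mathbf v\|_r^r$, and

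$$|\Delta S|\le\big((1+6r^{-3})^r-1\big)S\le S.$$

Thus the formula for $\phi$ is analytic, and has modulus at most $1$, under all these perturbations. For $y\in D$, apply Cauchy's estimate to $\zeta\mapsto\phi_{y^*+\zeta(y-y^*)}(P)$ on $|\zeta|\le2$. The Taylor polynomial of degree $r$ at $y^*$ has error at most $\sum_{j>r}2^{-j}=2^{-r}$ at $y$. ∎

### A.4 Changing one cell

Fix a pair $(s,U_0)$ and its cells. Call $U\subseteq V$ *compatible* if it has as many elements as $U_0$ in every cell. Let $\mathcal P(U)$ be the set of partitions in which $U$ is the union of the groups with median at most $s$. Let $\Sigma$ be the set of swaps of $V$. A sequence $\sigma\in\Sigma^d$ acts through its product. Define

$$H_d(U;y)=\sum_{P\in\mathcal P(U)}\omega(P)\sum_{\sigma\in\Sigma^d}1[T_y(\sigma P)\ge t],\qquad H_d(U)=H_d(U;x).$$

This is nondecreasing in $d$. The families $\mathcal P(U)$ are disjoint, and a swap changes $\omega(P)$ by a factor of at most $\gamma^{-2}$. Therefore

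$$\sum_UH_d(U)\le(n^2\gamma^{-2})^dZ(t).\tag{2}$$

All thresholds are marks. So a permutation $\pi$ that preserves every cell preserves $\omega$ and maps $\mathcal P(U)$ onto $\mathcal P(\pi U)$. Since $\Sigma$ is invariant under conjugation,

$$H_d(\pi U)=H_d(U;x\circ\pi).\tag{3}$$

Call a cell $I$ *active* if it is not a mark and contains $u_I\ge1$ strays of $U_0$. Put $K_I=2^j$, where $j$ is the largest integer such that the $2^j$-th farthest stray on that side of $s$ lies beyond $I$. On one side of $s$, the cells with $K_I=2^j$ contain fewer than $2^j$ strays in total. Hence

$$u_I\le K_I,\qquad\sum_{I:\,K_I<\kappa}u_I\le4\kappa\quad\text{for every }\kappa\ge0.\tag{4}$$

Suppose that $I$ is active and its values are not all equal. For compatible $U$, every $P\in\mathcal P(U)$ then has $K_I$ disjoint bridges over $I$. Indeed, each group has at least as many members on the side of its median ($\le s$ or $>s$) as on the other side. So each of the $K_I$ farthest strays can be paired with its own group mate across $s$. By Definition 3, these pairs are bridges. It follows that

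$$\sigma P\text{ has a bridge whenever }P\in\mathcal P(U),\ \sigma\in\Sigma^d\text{ and }2d<K_I.\tag{5}$$

Write $W\sim_IU$ if $W$ is compatible and agrees with $U$ outside $I$. Put $\theta=4n^52^{-r}$.

**Lemma 4.** Let $I$ be active and $U$ compatible. Let $C_I$ be the number of subsets of $I$ with the same signature as $U\cap I$. For every $d\ge0$,

$$C_I\,H_d(U)\le n^{\,r+u_I1[K_I<4(d+2)]}\sum_{j\ge0}\theta^j\sum_{W\sim_IU}H_{d+2+j}(W).$$

*Proof.* We always have $C_I\le n^{u_I}$, which settles the case $K_I<4(d+2)$. If $I\cap U$ or $I\setminus U$ has fewer than $r$ elements, then $C_I\le n^r$, which also suffices. If the values in $I$ are all equal, use (3). Assume now that none of these cases occurs, and normalize the data as in A.3.

*Smoothing.* Let $F_e(y)$ be $H_e(U;y)$ with each indicator replaced by $\phi_y(\sigma P)$. By Lemma 2 and (5), admissible vectors satisfy

$$F_e(y)\le H_e(U;y)\le2F_{e+1}(y')\qquad\text{if }2e<K_I\text{ and }\|y-y'\|_1\le r^5.\tag{6}$$

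We call $I\cap U$ and $I\setminus U$ the two *sides* of $I$. As in (3), $F_e$ is symmetric in the coordinates of each side.

*A path with constant power sums.* Let $U'\sim_IU$ have the same signature on $I$ as $U$. The first $r$ power sums of $x$ over $U\cap I$ and over $U'\cap I$ then differ by at most $1$. Pair $U\setminus U'$ with $U'\setminus U$, which gives $q\le n$ disjoint transpositions. Each of them changes each power sum by at most $1$. Order them by the Steinitz lemma, let $\pi_l$ be the product of the first $l$, and put $x^{(l)}=x\circ\pi_l$. On each side, the first $r$ power sums of $x^{(l)}$ stay within $2r+1$ of those of $x$.

Reserve $r$ coordinates on each side. Their own power sums lie in $[0,r]$, and $3r+1\le4r$. By Lemma 1, we can overwrite these coordinates of $x^{(l)}$ so that, on each side, the $j$-th power sum equals $b_j$ plus that of $x$, for all $j\le r$. Call the result $y^{(l)}$. It is admissible because $b_1=0$, and $\|y^{(l)}-x^{(l)}\|_1\le r^5$.

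*One step.* The vectors $y^{(l)}$ and $y^{(l+1)}$ agree outside a set $A\subseteq I$ of at most $2r+2$ coordinates. Let $D$ be the set of all admissible vectors that agree with them outside $A$. Its diameter is at most $r^5$.

Suppose that $2e<K_I$. By Lemma 2 and (5), the terms of $F_e$ that do not vanish identically on $D$ have total weight at most $2F_{e+1}(y^{(l+1)})$. By Lemma 3, $F_e$ is therefore within $2^{1-r}F_{e+1}(y^{(l+1)})$ of a polynomial of degree at most $r$ on $D$.

Average this polynomial over the permutations of $A\cap U$ and of $A\setminus U$. The error does not increase, because $F_e$ is symmetric. The averaged polynomial depends only on the first $r$ power sums of these two sets of coordinates. It thus takes the same value at $y^{(l)}$ and $y^{(l+1)}$, and we obtain

$$F_e(y^{(l)})\le F_e(y^{(l+1)})+2^{2-r}F_{e+1}(y^{(l+1)}).$$

*Iterating the error.* Put $B_e=\max_lF_e(y^{(l)})$ and $\theta_0=4n2^{-r}$. Summing along the path gives $B_e\le F_e(y^{(q)})+\theta_0B_{e+1}$.

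Let $J=\lceil K_I/4\rceil$. Since $K_I\ge4(d+2)$, we have $2(d+1+J)<K_I$. We may therefore iterate this inequality $J$ times, starting from $e=d+1$. For the indices $e$ that occur, (6) and (3) give

$$H_d(U)\le2B_{d+1},\qquad F_e(y^{(l)})\le2H_{e+1}(\pi_lU).$$

Consequently,

$$H_d(U)\le4\sum_{j<J}\theta_0^jH_{d+2+j}(U')+4\theta_0^J\sum_{W\sim_IU}H_{d+2+J}(W).$$

Sum this over the $C_I$ choices of $U'$. By (4), $C_I\le n^{K_I}\le n^{4J}$, so $C_I\theta_0^J\le\theta^J$. Since $4\le n^r$, the lemma follows. ∎

### A.5 Proof of Proposition 2

Let $U_0$ be the set in the statement. The sum over $\mathbf m'$ is at most $H_0(U_0)$. In an inactive cell the signature determines the subset. So $|\mathcal C|=\prod C_I$, where the product is over the $c'\le c$ active cells.

Apply Lemma 4 to these cells in turn, starting from $d=0$. Changing one cell does not affect the numbers $C_I$ of the others. A sequence $(j_1,\dots,j_{c'})$ of summation indices ends at $d^*=2c'+\sum_i j_i$. Along this sequence, the extra factor $n^{u_I}$ occurs only for cells with $K_I<4d^*$. By (4), these factors multiply to at most $n^{16d^*}$.

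Put $\Gamma=n^{18}\gamma^{-2}$. The choice of $r$ gives $\theta\Gamma\le1/2$ and $\Gamma\le2^r$. By (2),

$$|\mathcal C|\,H_0(U_0)\le n^{rc'}\sum_{j_1,\dots,j_{c'}}\theta^{\sum j_i}\,\Gamma^{2c'+\sum j_i}Z(t)\le(2n^r\Gamma^2)^{c'}Z(t)\le n^{4rc}Z(t).\qquad∎$$

### A.6 Proof of Proposition 3

Use induction on $g$. Fix $t$, and first suppose that the children are evaluated exactly. A record is then $X^0+X^1$, with the two parts coming from $Z^0$ and $Z^1$. Each pair $(s,U)$ is drawn with its own descriptor with probability $1/(Q|\mathcal C|)$. Propositions 1 and 2 give

$$EX^0=Z(t),\qquad0\le X^0\le Qn^{4rc}Z(t),\qquad EX^1\le\varepsilon_1Z(t)/10.$$

By the inequalities of Chebyshev and Markov, the average of $N$ records lies in $(1\pm2\varepsilon_1)Z(t)$ with probability at least $0.8$.

One average makes at most $2N(n+1)^k$ recursive calls, and they all succeed with probability at least $0.9$. The tail of a convolution is $\int\nu'([t-u,\infty))\,d\nu(u)$, and the same formula holds with $\nu$ and $\nu'$ exchanged. So the error factors of the two children multiply. With probability at least $0.7$, the computed average is thus within a factor $e^{3\varepsilon_1(g-2)}e^{3\varepsilon_1}$ of $Z(t)$.

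Taking the median reduces the failure probability to $\delta/|\mathcal T|$, and a union bound covers every $t\in\mathcal T$. A pointwise median of nonincreasing functions is nonincreasing, so the output is again a tail function.

The recursion has depth at most $\ell$. Its branching factor and the work in one call are both $\exp(O((k+rc)\log n))$. Finally,

$$rc\log^2n=O(r^{12}\log^3n\log M)=O(\log^{27}(n/\varepsilon)\log M).\qquad∎$$

### A.7 Proof of Proposition 4

Each group sum takes at most $nM+1$ values, and its distribution can be computed exactly by convolution. Add the independent terms of $T$ one at a time. After each addition, round every nonzero value of the tail function down to a power of $1+\varepsilon/n$. The total loss is a factor of at most $(1+\varepsilon/n)^n$. Nonzero tail probabilities are at least $n^{-n}$, so every rounded function has $O(n^2\varepsilon^{-1}\log n)$ steps. ∎

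### A.8 Proof of Theorem 2

Fix an integer $D$. Constants in $O(\cdot)$ may depend on it. Take a 3-CNF formula of size $S$ with $\#\mathrm{SAT}$ satisfying assignments.

*A constraint network.* Add an input bit $b$. Build a circuit of size $O(S)$ that accepts if $b=1$ and the formula holds, or if all inputs including $b$ are zero. Regard its inputs, gates, branch points and output as nodes of degree at most three. Each edge carries a Boolean variable, and each node has a list of allowed assignments to its edges. This network has exactly $1+\#\mathrm{SAT}$ solutions, and one of them is known.

*Embedding.* Put $L=\lceil S^{1/D}\rceil$. Place the nodes independently and uniformly in $[L]^D$. Route each edge by correcting one coordinate after another, and subdivide it by equality nodes at the grid points it passes. The number of solutions is unchanged.

A given route visits a given point with probability at most $DL^{1-D}$. The original edges can be divided into five matchings, and the routes within a matching are independent. By Chernoff's bound, with probability $1-o(1)$ every grid point holds $O(L)$ nodes. We now have $O(L^{D+1})$ nodes, and adjacent nodes are at distance at most one.

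*Items.* Give each edge two *tokens*, numbered $0$ and $1$, located at one of its endpoints. When the edge has value $\beta$, its first endpoint requests token $\beta$ and its second endpoint requests token $1-\beta$. An allowed assignment at a node $z$ thus becomes an *option* $o$, which is a set of at most three tokens. Solutions correspond exactly to choices of pairwise disjoint options, one for each node.

Call nodes and tokens *objects*. Label them greedily with positive integers $\lambda=O(L)$, so that distinct objects within distance $22$ have different labels. To an object $a$ with position $\mathbf p$ and label $\lambda$, assign the vector

$$\mathbf u(a)=(1,\ \mathbf p,\ |\mathbf p|^2,\ \lambda,\lambda^2,\dots,\lambda^{16}).$$

There is one *item* $\mathbf u(a)$ for each token $a$. There is also one *filler* item $4\mathbf u(z)-\sum_{a\in o}\mathbf u(a)$ for each option $o$ of each node $z$. The *capacity* of $z$ is $4\mathbf u(z)$.

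We claim that a set of items adds up to the capacity of $z$ exactly when it consists of an option of $z$ together with its filler. One direction is immediate. For the other, note that such a set has at most four items, since all first coordinates are positive integers.

Apply the linear functional that sends $\mathbf u(a)$ to the squared distance from $a$ to $z$. The values of the items add up to zero. A token has a nonnegative value. A filler of a node at distance $\Delta$ from $z$ has value at least

$$4\Delta^2-3(\Delta+1)^2=(\Delta-3)^2-12.$$

So every item has value at most $36$, and all objects involved lie within distance $11$ of $z$. Their labels therefore identify them.

Move the subtracted tokens to the other side of the equation. The two sides now have the same number of terms $\mathbf u(a)$, and this number is at most $16$. The first $16$ power sums of their labels agree, so they contain the same objects with the same multiplicities. Comparing nodes shows that there is exactly one filler and that it belongs to $z$. Comparing tokens proves the claim.

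*Group sizes.* Let $B_j$ bound the absolute value of coordinate $j\ge2$ in all items and capacities. Encode vectors linearly as integers, with radix $100B_j$ for coordinate $j$ and with the first coordinate most significant. The place value of the first coordinate is

$$W=O(L^{D+2+(1+\dots+16)})=O(L^{D+138}).$$

Every item becomes an integer between $0.9W$ and $4.1W$, and every capacity is at most $4.1W$. Hence a set of items that fills a capacity has at most four members. For such sets the radices prevent carries, so the claim also holds for the integers.

*The test.* Create one group for each item, with that integer as its size. Then $n=O(L^{2D+139})=O(S^{2+139/D})$. Give each node $z$ its own data value, repeated $c_z$ times, where $c_z$ is its encoded capacity. Give one further value to the remaining $c_0=n-\sum_zc_z$ observations. The known solution shows that $c_0\ge0$. The values can be taken in $\{1,\dots,n\}$.

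We have $T\le\sum_ix_i^2$, with equality exactly when every group is constant. Arrange the observed data according to the known solution, with the unused items receiving the extra value. The observed statistic is then this maximum. By the claim, the assignments of values to groups that attain the maximum correspond bijectively to the solutions of the network. The $p$-value is therefore

$$(1+\#\mathrm{SAT})\,\frac{c_0!\prod_zc_z!}{n!}.$$

An estimate with relative error $1/4$ decides whether $\#\mathrm{SAT}=0$. Choose $D$ so large that $(2+139/D)(1/2-\alpha)<1$. A running time of $\exp(O(n^{1/2-\alpha}))$ is then $2^{o(S)}$, which contradicts rETH. The last assertion of the theorem follows from $k\le\sqrt{2n}$. ∎
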